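# The Cost of Reusing Product Inputs in Local Lindbladian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Arad, Chen, Guo, Rebentrost and Yu learn a $k$-local Lindbladian with local strength $\Lambda$ and bounded dissipative degree to entrywise error $\varepsilon$ from $\widetilde O(\Lambda^2/\varepsilon^2)$ experiments, drawing a new product input for each one. We determine the cost of using only $m$ pure product inputs, selected (possibly at random) before the experiments begin, with no control during the evolution. For fixed $k\ge3$, small $\varepsilon/\Lambda$, $n\ge\Lambda^2/\varepsilon^2$ qubits and $m\ge C\log n$, the optimal experiment count is
$$\widetilde\Theta\Big(\frac{\Lambda^2}{\varepsilon^2}+\frac{\Lambda^4}{m^2\varepsilon^4}\Big),$$
and the optimal total evolution time is this quantity divided by $\Lambda$. The standard quantum limit therefore takes $\widetilde\Theta(\Lambda/\varepsilon)$ inputs, quadratically fewer than previously used. With polylogarithmically many inputs, the precision exponent rises from 2 to 4.

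The algorithm is non-adaptive and measures single qubits. The lower bound allows adaptive evolution times and joint measurements, and its only noise is the relaxation of one qubit. If the inputs are selected deterministically, $k\ge3$ and $n\ge(\Lambda/\varepsilon)^4$, a learner needs either $\Omega\big(\Lambda^2\log n/(\varepsilon^2\log(\Lambda/\varepsilon))\big)$ inputs or $\Omega(\sqrt n)$ experiments. For $k=2$, in contrast, $O(\log n)$ deterministic inputs reach the standard quantum limit up to logarithmic factors.

## 1 Introduction

An experiment on an unknown quantum evolution prepares a state, lets it evolve, and measures it. On many platforms a new preparation costs much more than another shot of the previous one, because it must be compiled, loaded or calibrated. Randomized protocols are therefore commonly run with a limited number of settings, each repeated many times [EFH+23].

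For a Markovian open system, the object to be learned is the Lindbladian
$$\mathcal L(\rho)=-\mathrm i\sum_{a\ne0}h_a[P_a,\rho]+\sum_{b,c\ne0}\gamma_{bc}\Big(P_b\rho P_c-\tfrac12\{P_cP_b,\rho\}\Big),\qquad\gamma\succeq0,\tag{1}$$
where the $P_a$ are the $n$-qubit Pauli operators and $P_0=I$.

Arad, Chen, Guo, Rebentrost and Yu [ACG+26] considered local Lindbladians in which each qubit meets boundedly many dissipative terms. They learn all coefficients at the standard quantum limit, meaning $\widetilde O(\Lambda^2/\varepsilon^2)$ experiments and $\widetilde O(\Lambda/\varepsilon^2)$ total evolution time. They also show that both costs are nearly optimal. A distinctive feature of their theorem is that a qubit may meet any number of Hamiltonian terms at no extra cost.

Their algorithm achieves this by drawing a new random input for every shot, which averages away the fields exerted by the other qubits. When an input is repeated, those fields are repeated too. This raises two questions.

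**Question 1.** *How few distinct product inputs suffice to learn a local Lindbladian at the standard quantum limit?*

**Question 2.** *How many experiments, and how much evolution time, are necessary when fewer inputs are available?*

We answer both up to polylogarithmic factors, for inputs selected in advance and sufficiently large systems. The answers show that a dense Hamiltonian does have a cost, which appears in the number of inputs.

### 1.1 Results

**Access model and resource measures.** An *$m$-input learner* first selects a list of at most $m$ pure product states of the $n$ qubits. The list may be random. If it is not, we call it *fixed*.

In each experiment the learner picks a state $\psi$ from the list and a time $t\ge0$, and receives $e^{t\mathcal L}(\psi)$. Both choices may depend on earlier outcomes, and outputs may be stored and measured jointly. The *experiment count* $N$ and the *total evolution time* $T_{\rm tot}$ are budgets that hold on every run. The model excludes control during an evolution, entangled inputs, and new inputs designed after seeing data.

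**The learning problem.** The support of a Hamiltonian term in (1) is that of $P_a$. The support of a dissipative term is the union of those of $P_b$ and $P_c$. Let $\mathcal L_S$ be the sum of the terms with support exactly $S$. The class $\mathcal C(k,\mathfrak d,d,\Lambda)$ consists of the Lindbladians with the following properties.

- Every nonzero term has support of size at most $k$.
- Every qubit lies in the support of at most $\mathfrak d$ nonzero dissipative terms and at most $d$ nonzero Hamiltonian terms.
- The local strength $\max_i\sum_{S\ni i}\|\mathcal L_S^\dagger\|_{\infty\to\infty}$ is at most $\Lambda$.

We treat $k$ and $\mathfrak d$ as constants and allow $1\le d\le\infty$. The class studied in [ACG+26] has $d=\infty$.

**Problem 1.** Given the parameters of the class, estimate every $h_a$ and $\gamma_{bc}$ of an unknown $\mathcal L\in\mathcal C(k,\mathfrak d,d,\Lambda)$ to error $\varepsilon$, with probability at least $1-\delta$.

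The probability includes the choice of the list. Our lower bounds take $\delta=1/3$.

**Theorem 1.1** (Upper bound; informal version of Theorem 3.5). *Let $\varepsilon\le\Lambda$ and $m\ge C\log(en/\delta)$. A non-adaptive $m$-input learner with a random list of Pauli eigenstates and single-qubit Pauli measurements solves Problem 1 with*
$$N,\ \Lambda T_{\rm tot}=\widetilde O\left(\frac{\Lambda^2}{\varepsilon^2}\Big(1+\frac1m\min\Big\{d,\frac{\Lambda^2}{m\varepsilon^2}\Big\}\Big)\right).$$
*Each entry of the list is measured in one basis, at $O(\log(2\Lambda/\varepsilon))$ evolution times.*

**Theorem 1.2** (Lower bound; informal version of Theorem 4.4). *Let $k\ge3$, $\mathfrak d\ge4$ and $\varepsilon\le\Lambda/20$. Every $m$-input learner for Problem 1 has*
$$N,\ \Lambda T_{\rm tot}=\Omega\left(\frac{\Lambda^2}{\varepsilon^2}\Big(1+\frac1{m\log(2m)}\min\Big\{n,d,\frac{\Lambda^2}{m\varepsilon^2}\Big\}\Big)\right).$$

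The condition $\mathfrak d\ge4$ only ensures that the class contains single-qubit amplitude damping. The bounds match up to polylogarithmic factors whenever $n\ge\min\{d,\Lambda^2/(m\varepsilon^2)\}$, which answers Question 2 in that range.

They also answer Question 1. Under the hypotheses of Theorem 1.2, and for $n\ge\min\{d,\Lambda/\varepsilon\}$, the standard quantum limit takes
$$m=\widetilde\Theta\big(\min\{d,\Lambda/\varepsilon\}\big)$$
inputs (Corollary 4.5).

The next theorem shows that Theorem 1.1 needs a random list and that Theorem 1.2 needs $k\ge3$.

**Theorem 1.3** (Fixed lists; informal version of Theorems 3.6 and 4.6). *Let $d=\infty$, $n\ge2$ and $\varepsilon\le\Lambda/300$.*

1. *For $k=2$, a fixed list of $O(\log n)$ inputs reaches the standard quantum limit.*
2. *For every constant $k$, a fixed list of $O(\Lambda^2\varepsilon^{-2}\log n)$ inputs reaches it.*
3. *For $k\ge3$, $\mathfrak d\ge4$ and $n\ge(\Lambda/\varepsilon)^4$, a fixed list of at most $c\Lambda^2\varepsilon^{-2}\log n/\log(\Lambda/\varepsilon)$ inputs forces $N,\Lambda T_{\rm tot}=\Omega(\sqrt n)$.*

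### 1.2 Related work

**Lindbladian learning.** Stilck França et al. [FMD+24] combined process shadows with polynomial interpolation in time. We use the version of that differentiation rule given in [ACG+26], together with their conversion from transfer matrix entries to coefficients. Lewis, Tang and Wright [LTW26] and Möbus et al. [MBFR26] also use randomized product inputs. Their costs depend on the approximate degree or the effective sparsity of the whole generator. Olsacher et al. [OKK+24] learn from quenches of a set of product states. To our knowledge, no earlier work proves a tradeoff between the number of inputs and the precision cost for this problem.

**Lower bounds.** The bounds $N=\Omega(\Lambda^2/\varepsilon^2)$ and $T_{\rm tot}=\Omega(\Lambda/\varepsilon^2)$ of [ACG+26] have since been strengthened for denser noise. In [LTW26] the time bound gains a factor nearly quadratic in the degree. Chen and Yu [CY26] show that, with no degree bound and $k\ge3$, the optimal costs are $\widetilde\Theta(n^2\Lambda^2/\varepsilon^2)$ and $\widetilde\Theta(n\Lambda/\varepsilon^2)$. These results allow arbitrary inputs but need a growing dissipative degree. Ours restrict the inputs and need only one relaxing qubit.

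From these two works we borrow the idea of masking a field on a central qubit by terms that couple it to a bath. As in [CY26], we compare purified outputs. The fact that many undetectable coefficients can bias the estimate of a single one is familiar from high-dimensional regression [CG17].

**Reusing settings.** Repeated measurement bases in shadow estimation are analyzed in [HW23, ZL23]. Vermersch et al. [VRS+24] reduce the resulting variance by subtracting a classical approximation, and our algorithm does the same with an approximation that it learns level by level. Soft thresholding comes from [DJ94]. Clipped local norms like the one in Lemma 3.4 appear in [BLMT24, MBFR26]. Our list for $k=2$ is the binary construction of overlapping tomography [CW20]. Lemma 4.3 rests on a signed-weight variant of Welch's bound [Wel74] and on Alon's rank theorem [Alo09].

### 1.3 Technical overview

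**The origin of the tradeoff.** With $N$ experiments one can resolve couplings down to about $\eta=\Lambda/\sqrt N$. The strength bound lets a qubit have $\Lambda/\eta$ couplings just below this size. In a product input they add up to a field of typical size $\sqrt{\Lambda\eta}$, which is the same in every repetition. Averaging over $m$ inputs leaves $\sqrt{\Lambda\eta/m}$. Setting this equal to $\varepsilon$ gives $N=\Lambda^4/(m^2\varepsilon^4)$.

**Removing the resolvable couplings.** To achieve this rate, the algorithm must subtract the couplings larger than $\eta$, although $\eta$ can be far below the target error $\varepsilon$. We center each measured single-qubit observable at its value in the input. The product of centered observables on a set $S$ responds, at first order in time, only to terms whose support contains $S$. Terms of weight $k$ can thus be estimated with no interference from other sets. We then descend in weight, subtracting what has been learned and tracking the squared error at each qubit.

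**Lower bounds.** A learner might hope to cancel the unresolved fields by designing its list carefully. For $k=2$ this works, by reversing all spins. For $k=3$ the fields are quadratic in the Bloch vectors. A rank argument shows that no weighted average of $m$ product states suppresses their variance below order $1/m$, even with negative weights.

By duality, a small change in random three-body couplings can offset a change in a one-body field on all $m$ inputs at once. We hide this change inside a Gaussian prior that does not depend on the list. Relaxation of the central qubit switches off the whole interaction, so long evolutions do not help.

### 1.4 Discussion

Three cases are not settled here.

1. **Inputs designed from data.** Our change of couplings depends on the entire list. The proof therefore does not cover a learner that designs later inputs from earlier outcomes.
2. **Small systems.** For $n<\min\{d,\Lambda^2/(m\varepsilon^2)\}$ the bounds need not match. The hard instance uses disjoint pairs of qubits, and overlapping terms may give more.
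3. **Entangled inputs.** With ancillas, one preparation suffices, since measuring halves of Bell pairs in random Pauli bases creates a new random product input in every shot. We have not determined the tradeoff for shallow entangled inputs without ancillas.

## 2 Background

### 2.1 Notation

Logarithms are base 2 unless written $\ln$. The constants $C,c>0$ and all implied constants depend only on $k$ and $\mathfrak d$. Tildes hide factors polylogarithmic in $n$, $\Lambda/\varepsilon$ and $1/\delta$. We set $\lambda=\ln(en/\delta)$. For matrices, $\|\cdot\|_p$ is the Schatten norm, and $\|\cdot\|_{\infty\to\infty}$ is the norm on maps induced by the operator norm.

Write $\sigma_0,\dots,\sigma_3$ for $I,X,Y,Z$, and $P_v=\bigotimes_i\sigma_{v_i}$. For a pair $\alpha=(v,w)$, let $\alpha_i=(v_i,w_i)$, $\operatorname{supp}\alpha=\{i:\alpha_i\ne(0,0)\}$ and $\operatorname{wt}\alpha=|\operatorname{supp}\alpha|$. The Pauli transfer matrix (PTM) of $\mathcal L$ has the real entries
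$$L_{vw}=2^{-n}\operatorname{tr}(P_v\mathcal L(P_w)).$$
Trace preservation gives $L_{0w}=0$.

### 2.2 Differentiation and coefficient recovery

Both facts below concern $\mathcal L\in\mathcal C(k,\mathfrak d,\infty,\Lambda)$.

**Fact 2.1** ([ACG+26, §3.1 and §3.3]). *For $q\ge1$, let $t_j=(1-\cos(j\pi/q))/(4k\Lambda)$ for $0\le j\le q$. There are explicit weights $\omega_j$ with $\sum_{j\ge1}|\omega_j|\le3k\Lambda q^2$ and the following property. For every state $\rho$ and every Pauli $P$ of weight at most $k$, the function $f(t)=\operatorname{tr}(Pe^{t\mathcal L}(\rho))$ satisfies*
$$\Big|f'(0)-\sum_{j=0}^q\omega_jf(t_j)\Big|\le k\Lambda2^{-q}.$$

The cited statement is for PTM entries. Its proof uses only the bound $\|(\mathcal L^\dagger)^r(P)\|_\infty\le r!(k\Lambda)^r$ established there, which also bounds $|f^{(r)}(t)|$.

**Fact 2.2** ([ACG+26, §3.4]). *Given estimates of all $L_{vw}$ with $\operatorname{wt}(v,w)\le k$ to error $\xi$, one can compute all $h_a$ and $\gamma_{bc}$ to error $2\xi\sum_{j<k}(2\mathfrak d)^j=O(\xi)$ in time $\widetilde O(n^k)$.*

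### 2.3 Probability and rank inequalities

**Fact 2.3** (Median of means; see [LM19]). *From $K\ge C\ln(2/\delta')$ i.i.d. samples of unknown variance $V$, the median-of-means estimator finds the mean to error $C\sqrt{V\ln(2/\delta')/K}$ with probability at least $1-\delta'$.*

**Fact 2.4** (Smoothness of $\ell_p$; see [Pin94]). *For $p\ge2$, martingale differences $X_e\in\mathbb R^m$ satisfy $\mathbb E\|\sum_eX_e\|_p^2\le(p-1)\sum_e\mathbb E\|X_e\|_p^2$. Taking $p=2+\ln m$ gives*
$$\mathbb E\Big\|\sum_eX_e\Big\|_\infty^2\le8(1+\ln m)\sum_e\mathbb E\|X_e\|_\infty^2.$$

**Fact 2.5** ([Alo09]). *Let $b^{-1/2}\le\xi<1/4$. A real $b\times b$ matrix with unit diagonal and off-diagonal entries at most $\xi$ in absolute value has rank $\Omega\big(\log b/(\xi^2\log(1/\xi))\big)$.*

## 3 Learning algorithms and analysis

Throughout this section, $\mathcal L\in\mathcal C(k,\mathfrak d,d,\Lambda)$ and $0<\varepsilon\le\Lambda$.

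### 3.1 Centered responses

On one qubit, define the maps
$$\mathcal E_{00}=\mathrm{id},\qquad\mathcal E_{vw}(A)=\tfrac12\operatorname{tr}(\sigma_wA)\,\sigma_v\quad\text{for }(v,w)\ne(0,0).$$
They form a basis of the linear maps on one qubit. A map with PTM $(M_{vw})$ has coordinates
$$\theta_{00}=M_{00},\qquad\theta_{vw}=M_{vw}-\mathbf 1[v=w]\,M_{00}\quad\text{for }(v,w)\ne(0,0).\tag{2}$$
We expand the generator in the tensor product basis, $\mathcal L=\sum_\alpha\theta_\alpha\bigotimes_i\mathcal E_{\alpha_i}$.

**Lemma 3.1.** *The coordinates $\theta_\alpha$ are real and vanish unless $1\le\operatorname{wt}\alpha\le k$. For each qubit $i$, those with $i\in\operatorname{supp}\alpha$ have total absolute value at most $32^k\Lambda$, and at most $16^k(d+\mathfrak d)$ of them are nonzero. Each $L_{vw}$ with $\operatorname{wt}(v,w)\le k$ is a sum of at most $2^k$ coordinates.*

*Proof.* By the tensor power of (2), $\theta_\alpha$ is a signed sum of at most $2^{\operatorname{wt}\alpha}$ PTM entries. Inverting (2) gives the last claim in the same way. The coordinate with empty support is $L_{00}=0$.

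A map that acts only on $S$ has nonzero coordinates only when $\operatorname{supp}\alpha\subseteq S$. For $|S|\le k$ there are at most $16^k$ of these. Applying this to each term of (1) gives the weight bound and the count. The PTM entries of $\mathcal L_S$ are at most $\|\mathcal L_S^\dagger\|_{\infty\to\infty}$ in absolute value, so its coordinates have total absolute value at most $32^k\|\mathcal L_S^\dagger\|_{\infty\to\infty}$. Summing over $S\ni i$ completes the proof. ∎

A *setting* $x$ assigns to each qubit one of the 18 triples $x_i=(a_i,z_i,b_i)\in\{1,2,3\}\times\{\pm1\}\times\{1,2,3\}$. It prescribes the input $\psi_x=\bigotimes_i(I+z_i\sigma_{a_i})/2$ and the measurement of $\sigma_{b_i}$ on qubit $i$. For $1\le|S|\le k$, define the *centered observable* and its *response* by
$$O_S(x)=\bigotimes_{i\in S}\big(\sigma_{b_i}-z_i\mathbf 1[a_i=b_i]\,I\big),\qquad y_S(x)=\operatorname{tr}\big(O_S(x)\mathcal L(\psi_x)\big).$$
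Let $G_{S,\beta}(x)$ be the same trace with $\bigotimes_i\mathcal E_{\beta_i}$ in place of $\mathcal L$. Then $y_S=\sum_\beta\theta_\beta G_{S,\beta}$.

**Lemma 3.2** (Structure of the responses).

1. *$G_{S,\beta}=0$ unless $\operatorname{supp}\beta\supseteq S$.*
2. *The functions $G_{S,\alpha}$ with $\operatorname{supp}\alpha=S$ depend only on $x_S$ and are linearly independent.*
3. *Fix $x_S$ and draw the other $x_i$ independently and uniformly. For real $c_\beta$, the sum $\sum_{\operatorname{supp}\beta\supsetneq S}c_\beta G_{S,\beta}$ has mean zero and variance at most $15^k\sum c_\beta^2$.*

*Proof.* The trace factors as
$$G_{S,\beta}(x)=\prod_{i\in S}g_{\beta_i}(x_i)\prod_{i\notin S}u_{\beta_i}(x_i).$$
Here $g$ is the trace of $\mathcal E_{\beta_i}((I+z\sigma_a)/2)$ against the centered observable, and $u$ is its trace. Direct evaluation gives the following values, where $v,w\ne0$.

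| $\beta_i$ | $g_{\beta_i}(a,z,b)$ | $u_{\beta_i}(a,z,b)$ |
|---|---|---|
| $(0,0)$ | $0$ | $1$ |
| $(v,w)$ | $z\,\mathbf 1[b=v,\ a=w]$ | $0$ |
| $(v,0)$ | $\mathbf 1[b=v]$ | $0$ |
| $(0,w)$ | $-\mathbf 1[a=b=w]$ | $z\,\mathbf 1[a=w]$ |

Part 1 follows from $g_{00}=0$.

For part 2, the nine functions $g_{vw}$ are odd in $z$ and have disjoint supports. The other six are even in $z$. On triples with $a\ne b$, the $g_{0w}$ vanish and the $g_{v0}$ remain independent. The three $g_{0w}$ have disjoint supports. All fifteen functions are therefore independent, and so are their tensor products.

For part 3, the functions $1,u_{01},u_{02},u_{03}$ are pairwise orthogonal and bounded by 1. Group the sum by the restriction of $\beta$ to the complement of $S$. Different groups are orthogonal to each other and to the constants. Each group has at most $15^k$ members, so the Cauchy–Schwarz inequality gives the variance bound. ∎

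A single shot in setting $x$ gives a value of every $O_S(x)$, bounded by $2^k$. Fix a resolution $\eta\le\Lambda$ and put $q=\lceil\log(2^kk\Lambda/\eta)\rceil$. Take $M$ shots at each of $t_1,\dots,t_q$, and let $\bar O_S(x,t_j)$ be the empirical means. Define
$$\hat y_S(x)=\sum_{j=1}^q\omega_j\bar O_S(x,t_j).$$
The observable $O_S(x)$ is a signed sum of at most $2^k$ Paulis and has mean zero at $t=0$. Conditionally on $x$, Fact 2.1 therefore gives
$$|\mathbb E\hat y_S(x)-y_S(x)|\le\eta,\qquad\operatorname{Var}\hat y_S(x)\le C\Lambda^2q^4/M.\tag{3}$$

### 3.2 Learning the generator from a random list

Let $\operatorname{soft}_\tau(y)=\operatorname{sign}(y)\max\{|y|-\tau,0\}$. The constant $C_1$ below is the one in Lemma 3.3.

> **Algorithm 1: Descending estimation from repeated settings**
>
> **Input:** a list size $m\ge C\lambda$ and a resolution $\eta\le\Lambda$.
>
> 1. Draw $k$ batches of $\lfloor m/k\rfloor$ independent uniform settings.
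> 2. Run every setting $M=\lceil\Lambda^2q^4\lambda/(m\eta^2)\rceil$ times at each of $t_1,\dots,t_q$.
> 3. For $\ell=k,k-1,\dots,1$ and each set $S$ of size $\ell$:
>    - For each $x$ in batch $\ell$, form $X_S(x)=\hat y_S(x)-\sum_{\operatorname{supp}\beta\supsetneq S}\hat\theta_\beta G_{S,\beta}(x)$, where $\hat\theta_\beta=0$ for $\operatorname{wt}\beta>k$.
>    - For each of the $18^\ell$ patterns $\pi$ on $S$, let $Y_S(\pi)$ be the median of means of the values $X_S(x)$ with $x_S=\pi$.
>    - Fit $Y_S$ by $\sum_{\operatorname{supp}\alpha=S}\tilde\theta_\alpha G_{S,\alpha}$ in least squares.
>    - Set $\hat\theta_\alpha=\operatorname{soft}_\tau(\tilde\theta_\alpha)$ with $\tau=C_1\eta$.
>
> **Output:** all $\hat\theta_\alpha$.

The interference remaining at $S$ is measured by
$$R_S^2=\sum_{\operatorname{supp}\beta\supsetneq S}(\theta_\beta-\hat\theta_\beta)^2.$$

**Lemma 3.3** (Error at one level). *There is a constant $C_1$, independent of the threshold used, such that with probability at least $1-\delta$,*
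$$|\tilde\theta_\alpha-\theta_\alpha|\le C_1\big(\eta+\sqrt{\lambda/m}\,R_{\operatorname{supp}\alpha}\big)\qquad\text{whenever }1\le\operatorname{wt}\alpha\le k.$$

*Proof.* Fix $S$ of size $\ell$ and a pattern $\pi$. Condition on the batches $\ell+1,\dots,k$, which determine $R_S$. Condition also on which settings in batch $\ell$ have $x_S=\pi$. By the Chernoff bound there are at least $cm$ of these, except with probability $\exp(-cm)$.

Under this conditioning, the corresponding values $X_S(x)$ are i.i.d. By Lemma 3.2 and (3), their mean is within $\eta$ of $\sum_{\operatorname{supp}\alpha=S}\theta_\alpha G_{S,\alpha}(\pi)$. Their variance is at most
$$C\big(R_S^2+\eta^2+\Lambda^2q^4/M\big)\le C'\big(R_S^2+\eta^2m/\lambda\big).$$
Apply Fact 2.3 with $\delta'=c\delta/n^k$, and take a union bound over the $O(n^k)$ pairs $(S,\pi)$. Every $Y_S(\pi)$ then has error $O(\eta+\sqrt{\lambda/m}\,R_S)$. By part 2 of Lemma 3.2, the least-squares step applies a left inverse of a matrix that depends only on $\ell$. It therefore multiplies the error by at most a constant. ∎

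**Lemma 3.4** (Error over all levels). *On the event of Lemma 3.3,*
$$\max_\alpha|\hat\theta_\alpha-\theta_\alpha|\le C\Big(\eta+\sqrt{\tfrac\lambda m\min\{\Lambda\eta,\,d\eta^2\}}\Big).$$

*Proof.* If $|y-\theta|\le\tau$, then $\operatorname{soft}_\tau(y)$ lies between $0$ and $\theta$, and within $2\tau$ of $\theta$. Since $\operatorname{soft}_\tau$ is 1-Lipschitz, Lemma 3.3 gives
$$|\hat\theta_\alpha-\theta_\alpha|\le\min\{|\theta_\alpha|,2\tau\}+C_1\sqrt{\lambda/m}\,R_{\operatorname{supp}\alpha}.\tag{4}$$
Define
$$\Phi=\max_i\sum_{\operatorname{supp}\alpha\ni i}\min\{\theta_\alpha^2,4\tau^2\},\qquad U_\ell=\max_i\sum_{\substack{\operatorname{supp}\alpha\ni i\\ \operatorname{wt}\alpha\ge\ell}}(\hat\theta_\alpha-\theta_\alpha)^2.$$
Each summand in $\Phi$ is at most $2\tau|\theta_\alpha|$ and at most $4\tau^2\mathbf 1[\theta_\alpha\ne0]$. Lemma 3.1 therefore gives $\Phi\le C\min\{\Lambda\eta,d\eta^2\}$.

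A label $\beta$ contributes to $R_S^2$ for at most $2^k$ sets $S$. If such a set contains $i$, so does $\operatorname{supp}\beta$. Hence
$$\sum_{S\ni i,\ |S|=\ell}R_S^2\le2^kU_{\ell+1}.$$
Square (4) and sum over the labels of weight $\ell$ whose support contains $i$. As $\lambda\le m$, we obtain $U_\ell\le C(\Phi+U_{\ell+1})$. Since $U_{k+1}=0$ and $k$ is constant, $U_1=O(\Phi)$. Finally, substitute $R_S^2\le U_1$ into (4). ∎

### 3.3 Complexity of learning from a random list

**Theorem 3.5** (Upper bound). *For $m\ge C\lambda$, a non-adaptive learner using at most $m$ settings solves Problem 1 with*
$$N=O\left(\frac{\Lambda^2}{\varepsilon^2}\,\lambda\log^5\Big(\frac{2\Lambda}\varepsilon\Big)\Big(1+\min\Big\{\frac{\lambda d}m,\frac{\lambda^2\Lambda^2}{m^2\varepsilon^2}\Big\}\Big)\right),\qquad T_{\rm tot}\le\frac N{2k\Lambda}.$$
*It uses $O(\log(2\Lambda/\varepsilon))$ evolution times, all of order $\widetilde\Theta(1/\Lambda)$, and classical time $\widetilde O(n^kN)$.*

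*Proof.* We may assume $m=O(\lambda\Lambda^2/\varepsilon^2)$, since a longer list improves the stated bound only by a constant. Run Algorithm 1 with
$$\eta=c\,\varepsilon\min\Big\{1,\ \max\Big\{\frac{m\varepsilon}{\lambda\Lambda},\sqrt{\frac m{\lambda d}}\Big\}\Big\}.$$
By Lemma 3.4, every coordinate has error $O(\sqrt c\,\varepsilon)$. Lemma 3.1 converts the coordinates into PTM entries, and Fact 2.2 converts those into coefficients. Each conversion loses a constant factor, so a small enough $c$ gives error $\varepsilon$.

Since $\eta\ge c\varepsilon^2/\Lambda$, we have $q=O(\log(2\Lambda/\varepsilon))$. The experiment count is at most $mqM\le mq+\Lambda^2q^5\lambda/\eta^2$, which is the claimed bound. The evolution times are those of Fact 2.1. Each shot is used for $O(n^k)$ sets, and in each setting a label $\beta$ is subtracted from at most $2^k$ responses. This gives the classical cost. ∎

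### 3.4 Learning from a fixed list

**Theorem 3.6** (Upper bounds for fixed lists). *Let $n\ge2$ and $d=\infty$. Problem 1 can be solved with $N,\Lambda T_{\rm tot}=\widetilde O(\Lambda^2/\varepsilon^2)$ using a fixed list of*

1. *at most $36\lceil\log n\rceil$ inputs, if $k=2$;*
2. *$O(\Lambda^2\varepsilon^{-2}\log n)$ inputs, for any constant $k$.*

*Proof of part 1.* Label the qubits by distinct binary strings of length $\lceil\log n\rceil$. For each digit and each ordered pair of triples, form the setting that gives the first triple to qubits whose digit is 0 and the second to the rest. These settings use at most $36\lceil\log n\rceil$ inputs. They realize every pattern on every pair of qubits, and they include the 18 settings that are the same on all qubits.

Put $\eta=c\varepsilon$ and $M=\lceil C\Lambda^2q^4\lambda/\eta^2\rceil$. By Hoeffding's inequality and the bias bound in (3), all responses are estimated to error $2\eta$ with probability at least $1-\delta$. For $|S|=2$ there are no larger supports, so Lemma 3.2 gives the coordinates of weight two to error $\tau=O(\eta)$. After soft thresholding at $\tau$,
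$$|\hat\theta_\beta-\theta_\beta|\le\min\{|\theta_\beta|,2\tau\}.\tag{5}$$

Now take $S=\{i\}$. A label $\beta$ with support $\{i,j\}$ affects $y_S$ only if $\beta_j=(0,w)$. The $(0,w)$ component on qubit $j$ of the map $-\mathrm i[\sigma_p\otimes\sigma_{p'},\cdot]$ is
$$A\mapsto\tfrac12\operatorname{tr}_j\big(-\mathrm i[\sigma_p\otimes\sigma_{p'},A\otimes\sigma_w]\big)=-\mathrm i\,\mathbf 1[p'=w]\,[\sigma_p,A].$$
So the Hamiltonian contributes to such a $\beta$ only when the two entries of $\beta_i$ are distinct and nonzero. Among the remaining labels that affect $y_S$, only $O(\mathfrak d)$ have $\theta_\beta\ne0$. By (5), their total error is $O(\eta)$.

In the setting that assigns $(a,z,b)$ to all qubits, the table in Lemma 3.2 now gives
$$X_{\{i\}}(a,z,b)=\theta^{(i)}_{b0}+z\,\theta^{(i)}_{ba}+B_i(a,b)+O(\eta).$$
Here $\theta^{(i)}$ denotes the coordinates with support $\{i\}$, and we used $\theta^{(i)}_{0a}=0$, which follows from trace preservation. The term $B_i(a,b)$ collects the errors of the labels to which the Hamiltonian can contribute. It vanishes for $a=b$. It does not depend on $z$, because each of its summands carries the factor $z_iz_j=1$.

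Half the difference between $z=1$ and $z=-1$ therefore gives $\theta^{(i)}_{ba}$, and half the sum at $a=b$ gives $\theta^{(i)}_{b0}$. Both have error $O(\eta)$. Lemma 3.1 and Fact 2.2 finish the proof. ∎

*Proof of part 2.* Put $\xi=c\varepsilon/\Lambda$. For a uniformly random product of Pauli eigenstates, $3^{\operatorname{wt}w}\langle P_w\rangle\langle P_{w'}\rangle$ has mean $\mathbf 1[w=w']$. By Hoeffding's inequality and a union bound, some list $\psi_1,\dots,\psi_m$ with $m=O(\xi^{-2}\log n)$ reproduces these means to error $\xi$ for all $w,w'$ of weight at most $2k$. Fix such a list, and for $\operatorname{wt}(v,w)\le k$ define
$$F_{vw}(t)=\frac{3^{\operatorname{wt}w}}m\sum_r\operatorname{tr}(P_w\psi_r)\operatorname{tr}\big(P_ve^{t\mathcal L}(\psi_r)\big).$$

The operator $\mathcal L_S^\dagger(P_v)$ has at most $4^k$ Pauli terms, and it vanishes unless $S$ meets the support of $P_v$. So the expansion $\mathcal L^\dagger(P_v)=\sum_{w'}L_{vw'}P_{w'}$ involves only weights at most $2k$, and $\sum_{w'}|L_{vw'}|\le k4^k\Lambda$. It follows that $|F_{vw}'(0)-L_{vw}|\le k4^k\Lambda\xi$.

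In each shot, pick $r$ uniformly and measure in uniformly random Pauli bases $b_i$, with outcomes $o_i$. The variable
$$3^{\operatorname{wt}w}\operatorname{tr}(P_w\psi_r)\prod_{i:\,v_i\ne0}3o_i\mathbf 1[b_i=v_i]$$
is bounded by $9^k$ and has mean $F_{vw}(t)$. The value $F_{vw}(0)$ is known. By Fact 2.1 and Hoeffding's inequality, $\widetilde O(\Lambda^2/\varepsilon^2)$ shots of duration $O(1/\Lambda)$ give every $F'_{vw}(0)$ to error $c\varepsilon$. Now apply Fact 2.2. ∎

## 4 Lower bounds for learning from few inputs

We first reduce the distinguishability of two hard instances to one norm evaluated on the list. We then construct perturbations for which that norm is small.

### 4.1 Construction of hard instances

Call qubit 0 the *probe* and the other $n-1$ qubits the *bath*. On the probe, let $\Pi=|1\rangle\langle1|$ and $\sigma^-=|0\rangle\langle1|$. For a Hermitian bath operator $W$, define
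$$\mathcal L_W(\rho)=-\mathrm i[\Pi\otimes W,\rho]+\Gamma\Big(\sigma^-\rho(\sigma^-)^\dagger-\tfrac12\{\Pi,\rho\}\Big),\qquad\Gamma=\frac\Lambda4.$$

**Lemma 4.1.** *Let $W=hI+\sum_AJ_AA$, where $A$ ranges over the bath Paulis of weight two. If $|h|\le\Lambda/4$ and $\sum_A|J_A|\le\Lambda/4$, then $\mathcal L_W\in\mathcal C(3,4,\infty,\Lambda)$. Its Hamiltonian coefficient at $Z_0$ is $-h/2$.*

*Proof.* The jump operator $\sigma^-=(X+\mathrm iY)/2$ is traceless. It gives four dissipative terms in (1) and no Hamiltonian term. Since $\Pi=(I-Z_0)/2$, the Hamiltonian terms are $-\frac h2Z_0$, $\frac12J_AA$ and $-\frac12J_AZ_0A$. The local strength is at most $2\Gamma+|h|+\sum|J_A|\le\Lambda$ at the probe, and at most $2\sum|J_A|\le\Lambda$ at a bath qubit. ∎

For a learner with budgets $N$ and $T_{\rm tot}$, put
$$Q=\min\Big\{\frac{2N}{\Gamma^2},\ \frac{T_{\rm tot}}\Gamma\Big\}.$$
A lower bound on $\Lambda^2Q$ is, up to a constant, a lower bound on both $N$ and $\Lambda T_{\rm tot}$. We write $|\chi_1\rangle,\dots,|\chi_m\rangle$ for the bath parts of the states in the list, repeating a state if the list is shorter.

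**Lemma 4.2** (Distinguishability). *Fix the list. Suppose that $W$ and $W'$ commute and that $\|(W-W')|\chi_r\rangle\|\le\Delta$ for every $r$. Then the learner's output distributions under $\mathcal L_W$ and $\mathcal L_{W'}$ are within total variation distance $\Delta\sqrt Q$.*

*Proof.* Consider first one experiment of duration $t$ with input $(c_0|0\rangle+c_1|1\rangle)|\chi_r\rangle$. Before a jump, the state evolves under $\exp\big(-\mathrm iu\,\Pi\otimes W-\Gamma u\Pi/2\big)$. After a jump it is stationary, because $\mathcal L_W$ annihilates every operator $|0\rangle\langle0|\otimes B$. The output therefore has the purification
$$\begin{aligned}|\Psi_W\rangle={}&\Big(c_0|0\rangle|\chi_r\rangle+c_1e^{-\Gamma t/2}|1\rangle e^{-\mathrm itW}|\chi_r\rangle\Big)|\mathrm{vac}\rangle\\&+c_1\int_0^t\sqrt\Gamma\,e^{-\Gamma u/2}\,|0\rangle e^{-\mathrm iuW}|\chi_r\rangle|u\rangle\,du,\end{aligned}$$
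with environment $\mathbb C|\mathrm{vac}\rangle\oplus L^2[0,t]$. Commutativity gives $\|(e^{-\mathrm iuW}-e^{-\mathrm iuW'})|\chi_r\rangle\|\le u\Delta$. Hence
$$\begin{aligned}\|\Psi_W-\Psi_{W'}\|^2&\le\Delta^2\Big(t^2e^{-\Gamma t}+\int_0^t\Gamma u^2e^{-\Gamma u}du\Big)\\&=\Delta^2\int_0^t2ue^{-\Gamma u}du\ \le\ \Delta^2\min\Big\{\frac2{\Gamma^2},\frac t\Gamma\Big\}.\end{aligned}$$
Call $\kappa=\frac12\|\Psi_W-\Psi_{W'}\|^2$ the *cost* of the experiment. Then $|\langle\Psi_W|\Psi_{W'}\rangle|\ge1-\kappa$, and the costs along any run sum to at most $\Delta^2Q/2$.

Now represent the learner as a tree of experiments and measurements, and purify all its operations. At a node $\nu$, let $\phi_\nu$ and $\phi'_\nu$ be the unnormalized global states under the two hypotheses. Their squared norms are the probabilities of reaching $\nu$. We claim that if the remaining cost is at most $B$ on every path from $\nu$, then
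$$\sum_{\text{leaves }l\text{ below }\nu}|\langle\phi_l|\phi_l'\rangle|\ge(1-B)\,|\langle\phi_\nu|\phi'_\nu\rangle|.$$
We may assume $B<1$, and we induct from the leaves. At a measurement, the inner products at the children sum to the inner product at $\nu$, so the triangle inequality applies. An experiment of cost $\kappa$ appends $\Psi_W$ or $\Psi_{W'}$ as a tensor factor, and $(1-B+\kappa)(1-\kappa)\ge1-B$. This proves the claim.

Applied at the root, the claim shows that the leaf distributions satisfy $\sum_l\sqrt{p_lp_l'}\ge1-\Delta^2Q/2$. Therefore $d_{\rm TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2\le\Delta\sqrt Q$. ∎

### 4.2 Imitating a constant field with pair couplings

Fix the list and a set of $b$ bath qubits. Let $\mathcal A$ be the set of Paulis of weight two on these qubits, and write $x_r(A)=\langle\chi_r|A|\chi_r\rangle$. The next lemma finds combinations of these Paulis whose expectation is the same nonzero number on every state in the list.

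**Lemma 4.3.**

1. *If $b\ge2m$, there is a function $\varphi:\mathcal A\to\mathbb R$ such that, for uniform $A\in\mathcal A$,*
$$\mathbb E[\varphi(A)x_r(A)]=1\ \text{ for all }r,\qquad\mathbb E[\varphi(A)^2]\le18m.$$
2. *If $b^{-1/2}\le\xi<1/4$ and $m\le c\log b/(\xi^2\log(1/\xi))$, there is a function $f:\mathcal A\to\mathbb R$ such that*
$$\sum_Af(A)x_r(A)=1\ \text{ for all }r,\qquad\sum_A|f(A)|\le3/\xi.$$

*Proof.* Take real weights $w_1,\dots,w_m$, of either sign, with sum 1. Let $\mathbf v_r\in\mathbb R^{3b}$ be the concatenation of the $b$ Bloch vectors of $\chi_r$, and set
$$K=\sum_rw_r\mathbf v_r\mathbf v_r^{\top}.$$
This matrix has rank at most $m$. View it as a $b\times b$ array of $3\times3$ blocks $K_{jl}$. The Bloch vectors have unit length, so $\operatorname{tr}K_{jj}=1$. The entries of the off-diagonal blocks are the numbers $\sum_rw_rx_r(A)$, with each $A\in\mathcal A$ appearing twice.

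For part 1, put $\varrho_j=\|K_{jj}\|_1\ge1$ and $\widetilde K_{jl}=K_{jl}/\sqrt{\varrho_j\varrho_l}$. Deleting the off-diagonal blocks cannot increase the trace norm, so $\|\widetilde K\|_1\ge b$. Since $\widetilde K$ has rank at most $m$, it follows that $\|\widetilde K\|_2^2\ge b^2/m$. Each diagonal block contributes at most 1 to this quantity. Thus
$$\sum_{j\ne l}\|K_{jl}\|_2^2\ \ge\ \sum_{j\ne l}\|\widetilde K_{jl}\|_2^2\ \ge\ \frac{b^2}m-b\ \ge\ \frac{b^2}{2m}.$$
These blocks have fewer than $9b^2$ entries. By homogeneity, every $w\in\mathbb R^m$ satisfies
$$\Big(\sum_rw_r\Big)^2\le18m\ \mathbb E\Big(\sum_rw_rx_r(A)\Big)^2.$$
So $\sum_rw_rx_r\mapsto\sum_rw_r$ is a well-defined linear functional of norm at most $\sqrt{18m}$ on a subspace of $L^2(\mathcal A)$. Let $\varphi$ be its Riesz representative.

For part 2, suppose that $\sum_rw_r=1$ and $|\sum_rw_rx_r(A)|\le\xi/3$ for all $A$. In each block $K_{jj}$, choose a diagonal entry that is at least $1/3$. Take the corresponding $b\times b$ principal submatrix and divide each row by its diagonal entry. The result has unit diagonal, off-diagonal entries at most $\xi$ in absolute value, and rank at most $m$. For small $c$ this contradicts Fact 2.5. Hence
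$$\Big|\sum_rw_r\Big|\le\frac3\xi\,\Big\|\sum_rw_rx_r\Big\|_\infty\qquad\text{for all }w\in\mathbb R^m.$$
The Hahn–Banach theorem extends the same functional to $\ell_\infty(\mathcal A)$ with norm at most $3/\xi$. This extension is the required $f$. ∎

### 4.3 Lower bound for random lists

**Theorem 4.4** (Experiment count and evolution time). *Let $k\ge3$, $\mathfrak d\ge4$, $1\le d\le\infty$ and $0<\varepsilon\le\Lambda/20$. Put $s_*=\min\{n,d,\Lambda^2/(m\varepsilon^2)\}$. An $m$-input learner that solves Problem 1 with probability at least $2/3$ has*
$$N,\ \Lambda T_{\rm tot}=\Omega\left(\frac{\Lambda^2}{\varepsilon^2}\Big(1+\frac{s_*}{m\log(2m)}\Big)\right).$$
*This holds even if only the coefficient of $Z_0$ is requested.*

*Proof.* Set $h=5\varepsilon\le\Lambda/4$. An estimate with error $\varepsilon$ decides whether the coefficient of $Z_0$ is $0$ or $-h/2$. Applying Lemma 4.2 to $W=0$ and $W'=hI$ gives $h\sqrt Q\ge1/3$, which proves the first term of the bound.

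For the second term, let
$$s=\Big\lfloor\min\Big\{d-1,\ \frac n4,\ \frac{\Lambda^2}{10^9m\varepsilon^2}\Big\}\Big\rfloor.$$
If $s=0$ or $m>n/4$, then $s_*/m=O(1)$ and we are done. Otherwise $s=\Omega(s_*)$. Define
$$\zeta^2=\frac{18mh^2}s,\qquad\eta=10\zeta.$$
The choice of $s$ ensures $s\eta=10\varepsilon\sqrt{450ms}\le\Lambda/100$.

**The two priors.** For $e=1,\dots,s$ in turn, draw $A_e$ uniformly from the Paulis of weight two on the bath qubits not yet used. At least $n-1-2(s-1)\ge2m$ qubits are available at each step. Draw independent Gaussians $J_e\sim\mathcal N(0,\eta^2)$, and set
$$W_0=\sum_eJ_eA_e,\qquad W_1=hI+\sum_eJ_eA_e.$$
Both priors are independent of the list. Let $\mathsf P_0$ and $\mathsf P_1$ be the resulting distributions of the learner's output.

The Hamiltonian degree is at most $s+1\le d$. By Markov's inequality, $\sum_e|J_e|\le\Lambda/4$ with probability at least $0.96$, and then Lemma 4.1 places the instance in the class. Under either prior the learner thus decides correctly with probability at least $0.64$, so
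$$d_{\rm TV}(\mathsf P_0,\mathsf P_1)\ge0.28.\tag{6}$$

**Shifting the couplings.** Condition on the list. Let $\varphi_e$ be given by part 1 of Lemma 4.3 for the qubits available at step $e$. It depends only on the list and on $A_1,\dots,A_{e-1}$. Define
$$\mu_e=-\frac hs\varphi_e(A_e),\qquad W'=hI+\sum_e(J_e+\mu_e)A_e.$$
Then $\mathbb E\|\mu\|_2^2\le\zeta^2$. Let $\mathsf P'$ be the output distribution under $W'$. This operator is only used for comparison, so $\mathcal L_{W'}$ need not belong to the class.

Given the list and the $A_e$, the vector $\mu$ is fixed and $J$ is still Gaussian. The relative entropy between the laws of $J+\mu$ and $J$ is $\|\mu\|_2^2/(2\eta^2)$. Pinsker's inequality and averaging give
$$d_{\rm TV}(\mathsf P',\mathsf P_1)\le\frac{\mathbb E\|\mu\|_2}{2\eta}\le0.05.\tag{7}$$

**The shift masks the field.** The $A_e$ have disjoint supports, so $W'$ commutes with $W_0$. They are also uncorrelated in each product state $\chi_r$. Splitting the second moment into a squared mean and a variance,
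$$\|(W'-W_0)|\chi_r\rangle\|^2=\Big(h+\sum_e\mu_ex_r(A_e)\Big)^2+\sum_e\mu_e^2\big(1-x_r(A_e)^2\big).\tag{8}$$
Let $X_e\in\mathbb R^m$ have entries $h/s+\mu_ex_r(A_e)$. The first bracket in (8) is the $r$-th entry of $\sum_eX_e$. The defining property of $\varphi_e$ gives $\mathbb E[X_e\mid A_1,\dots,A_{e-1}]=0$. Moreover,
$$\sum_e\mathbb E\|X_e\|_\infty^2\le\frac{2h^2}s+2\zeta^2\le4\zeta^2.$$
Let $\Delta^2$ be the maximum of (8) over $r$. Fact 2.4 gives $\mathbb E\Delta^2\le33(1+\ln m)\zeta^2$. Apply Lemma 4.2 for each value of the list, the $A_e$ and $J$, and then average:
$$d_{\rm TV}(\mathsf P_0,\mathsf P')\le\zeta\sqrt{33(1+\ln m)\,Q}.\tag{9}$$

By (6) and (7), the right side of (9) is at least $0.23$. Since $\zeta^2=450m\varepsilon^2/s$, we conclude that
$$Q=\Omega\Big(\frac s{m\varepsilon^2\log(2m)}\Big).\qquad∎$$

**Corollary 4.5** (Inputs needed at the standard quantum limit). *Under the hypotheses of Theorem 4.4, put $m_*=\min\{d,\Lambda/\varepsilon\}$ and assume $n\ge m_*$. If a learner has $N\le B\Lambda^2/\varepsilon^2$ or $T_{\rm tot}\le B\Lambda/\varepsilon^2$ for some $B\ge1$, then*
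$$m\log(2m)=\Omega(m_*/B).$$
*Conversely, $O(\lambda m_*)$ inputs achieve both bounds with $B=O(\lambda\log^5(2\Lambda/\varepsilon))$.*

*Proof.* The lower bound is immediate if $m>\Lambda/\varepsilon$. Otherwise $s_*\ge m_*$, and Theorem 4.4 gives $m_*/(m\log(2m))=O(B)$. The converse is Theorem 3.5 with $m=\lceil C\lambda m_*\rceil$. ∎

### 4.4 Lower bound for fixed lists

When the list is fixed, the hard instance may depend on it. The mean field can then be cancelled exactly.

**Theorem 4.6.** *Let $k\ge3$, $\mathfrak d\ge4$, $d=\infty$, $0<\varepsilon\le\Lambda/300$ and $n\ge(\Lambda/\varepsilon)^4$. Suppose that a learner with a fixed list of*
$$m\le c\,\frac{\Lambda^2\log n}{\varepsilon^2\log(\Lambda/\varepsilon)}$$
*inputs solves Problem 1 with probability at least $2/3$, where $c$ is a small absolute constant. Then $N,\Lambda T_{\rm tot}=\Omega(\sqrt n)$.*

*Proof.* Put $h=5\varepsilon$, $\xi=60\varepsilon/\Lambda$ and $b=\lceil\sqrt n\rceil$. Then $b^{-1/2}\le\xi\le1/5$, and part 2 of Lemma 4.3 applies to every set of $b$ bath qubits. Choose $s=\lfloor(n-1)/b\rfloor=\Omega(\sqrt n)$ disjoint such sets. On the $e$-th set, the lemma gives an operator $F_e=\sum_Af_e(A)A$ with expectation 1 in every $\chi_r$. Its coefficients have total absolute value at most $3/\xi$. Let
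$$W=h\Big(I-\frac1s\sum_eF_e\Big).$$
The pair coefficients of $W$ have total absolute value at most $3h/\xi=\Lambda/4$, so $\mathcal L_W$ is in the class by Lemma 4.1.

In each $\chi_r$, the operator $W$ has mean zero and the $F_e$ are uncorrelated. Therefore
$$\|W|\chi_r\rangle\|^2=\frac{h^2}{s^2}\sum_e\operatorname{Var}_{\chi_r}(F_e)\le\frac{\Lambda^2}{16s}.$$
The learner must distinguish $\mathcal L_W$ from the instance with $W=0$, since their coefficients at $Z_0$ differ by $5\varepsilon/2$. Lemma 4.2 gives $\Lambda^2Q/(16s)\ge1/9$, and hence $\Lambda^2Q=\Omega(\sqrt n)$. ∎

**Remark 4.7** (Closed systems). Relaxation serves only to limit the useful duration of an experiment. If $\Gamma=0$ and every evolution time is at most $t_{\max}$, the proof of Lemma 4.2 applies with $Q=\min\{Nt_{\max}^2,T_{\rm tot}t_{\max}\}$. Theorems 4.4 and 4.6 therefore also hold for learning 3-local Hamiltonians from evolutions of duration $O(1/\Lambda)$.
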